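\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Rot}{\operatorname{Rot}}

\begin{document}

\title{The Price of Slow Cooling in Progressive\\ Feature Space Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
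Progressive feature space reduction fits a reduced rank vector generalized linear model by lowering the rank along a cooling schedule and permanently discarding unused directions. Slow schedules are the recommended ones. We ask how much the procedure can lose when the information matrices vary by a factor $\kappa$. A single truncation comes within a factor $\kappa$ of the best reduced rank lack of fit. Any schedule from $p$ to $R$ features comes within a factor of order $(p/R)^{(\sqrt\kappa-1)^2}$. For $\kappa>4$ this exponent is sharp and is attained by the slowest schedule, even if every stage is solved to global optimality. The worst-case loss is polynomial for every $\kappa>1$, with exponent $\exp\{-\Theta(1/(\kappa-1))\}$ as $\kappa\to1$. The lower bounds also occur in logistic regression.
\end{abstract}

\section{Background}
\label{sec:bg}
When many responses are predicted from many variables, it is common to look for a few linear combinations of the predictors that serve all the responses. This amounts to fitting a coefficient matrix $B\in\R^{p\times m}$ of low rank. The column space of $B$ is the extracted \emph{feature space}.

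For squared error loss the answer is reduced rank regression \citep{And51}. Its feature spaces are nested: a best space of dimension $r$ can be found inside any best space of larger dimension. Hence the dimension can be lowered in any number of stages at no cost. For reduced rank vector generalized linear models (GLMs) \citep{Yee03}, each response has its own information matrix and no closed form is available. Even weighted rank-one approximation is NP-hard \citep{GG11}.

\citet[Section 3]{She13} proposed \emph{progressive feature space reduction} for such models. One fixes a cooling schedule
\[
p=r(0)>r(1)>\cdots>r(T)=R .
\]
At stage $t$, one works on the problem with rank constraint $r(t)$ inside the current feature space, and then replaces that space by the column space of the estimate. A model of the target rank $r\le R$ is fitted at the end. To keep the reduction from being too greedy, She recommends a slow schedule, and reports little loss in experiments.

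This paper asks how much the procedure can lose, and whether slow cooling protects against the loss. We know of no earlier analysis of either question. We measure a feature space by its lack of fit relative to the full model, and suppose that all information matrices agree up to a factor $\kappa$. A single truncated singular value decomposition is then optimal up to the factor $\kappa$, in every dimension. By contrast, the worst-case factor for progressive reduction grows like a power $(p/R)^{\gamma^*(\kappa)}$. We prove that
\begin{equation}\label{main}
\begin{aligned}
&\gamma^*(\kappa)=(\sqrt\kappa-1)^2 &&\text{for }\kappa>4,\\
&0<\gamma^*(\kappa)\le(\sqrt\kappa-1)^2 &&\text{for all }\kappa>1,\\
&\gamma^*(\kappa)=\exp\{-\Theta(1/(\kappa-1))\} &&\text{as }\kappa\downarrow1.
\end{aligned}
\end{equation}
All the lower bounds hold when one direction is removed at a time and each is chosen globally optimally. So the loss is not caused by local optima or by early stopping.

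Section 2 gives the upper bounds and discusses related work. Section 3 gives the lower bounds and the mechanism behind them. Section 4 lists what remains open. The proofs are in the Appendix.

\section{Guarantees for Progressive Reduction}
\label{sec:upper}
We first describe how the fitted coefficients move when a feature space shrinks, and then sum this effect along a schedule.

\subsection{Lack of fit of a feature space}
Let $f_k(\beta)$, $\beta\in\R^p$, be the negative log-likelihood of the $k$th response. It may include a ridge term, and an intercept, if present, is profiled out. Subtract constants so that $\min f_k=0$, and put $F(B)=\sum_{k=1}^m f_k(\beta_k)$ for $B=[\beta_1,\dots,\beta_m]$. We assume that, after a linear change of the predictors,
\begin{equation}\label{curv}
I\preceq\nabla^2f_k(\beta)\preceq\kappa I\qquad\text{for all }k\text{ and }\beta .
\end{equation}
The upper bounds use no other property of the $f_k$. Throughout,
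\[
\gamma=(\sqrt\kappa-1)^2,
\]
and $\cP_\cU$ is the orthogonal projection onto a subspace $\cU$.

\begin{definition}[Lack of fit]
For a subspace $\cU\subset\R^p$, let $B_\cU$ minimize $F$ among matrices with columns in $\cU$, and let $L(\cU)=F(B_\cU)$. Let $L_r(\cU)$ be the minimum of $L$ over the $r$-dimensional subspaces of $\cU$, and let $L_r^*=L_r(\R^p)$.
\end{definition}

Without a ridge term, $2L(\cU)$ is the likelihood ratio statistic for $\cU$ against the full model. The price of a reduction to $\cU$ is the ratio of $L_r(\cU)$ to $L_r^*$.

\begin{example}[\textbf{Bounded variance function}]
Suppose the cumulant function satisfies $0<b_-\le b''\le b_+$. If the centered design has full column rank, whitening it gives \eqref{curv} with $\kappa=b_+/b_-$. Ordinary Gaussian regression has $\kappa=1$. With missing responses or unequal precisions, a Gaussian model generally has $\kappa>1$.
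\end{example}

\begin{example}[\textbf{Ridge penalized vector logistic GLM}]
With design $X$ and penalty $\eta\|B\|_F^2/2$, as in \citet[(3.1)]{She13}, a rescaling gives \eqref{curv} with $\kappa=1+\|X\|_2^2/(4\eta)$.
\end{example}

For $\kappa=1$, refitting in a smaller space simply projects the old coefficients. The next result bounds the departure from this behavior.

\begin{proposition}\label{prop:move}
Assume \eqref{curv}. If $\cV\subset\cU$, then
\[
\frac\kappa2\,\|B_\cV-\cP_\cV B_\cU\|_F^2\le\gamma\,\{L(\cV)-L(\cU)\}.
\]
\end{proposition}
See Appendix \ref{app:move} for the proof.

\subsection{Arbitrary cooling schedules}
A \emph{run} is a chain $\R^p=\cU_0\supset\cdots\supset\cU_T$ with $\dim\cU_t=r(t)$. Write $B_t=B_{\cU_t}$ and $L_t=L(\cU_t)$.

\begin{definition}[Reduction rules]
The \emph{optimal rule} chooses $\cU_t\subset\cU_{t-1}$ to minimize $L(\cU_t)$. The \emph{truncation rule} chooses it to minimize $\|B_{t-1}-\cP_{\cU_t}B_{t-1}\|_F$, that is, it keeps $r(t)$ leading left singular vectors of $B_{t-1}$. A run is \emph{admissible} if for every $t$
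\begin{equation}\label{adm}
L_t-L_{t-1}\le\frac\kappa2\sum_{i>r(t)}\sigma_i^2(B_{t-1}).
\end{equation}
\end{definition}

\noindent\emph{Remarks.} (i) Both rules are admissible, by \eqref{curv} and because the gradient of $F$ within $\cU_{t-1}$ vanishes at $B_{t-1}$. So is truncation followed by any number of rank constrained descent steps. (ii) If $T=1$ and the truncation rule is used, then $\cU_1$ contains the columns of a best rank-$r$ approximation to $B_0$. Hence
\begin{equation}\label{onestep}
L_r(\cU_1)\le\frac\kappa2\sum_{i>r}\sigma_i^2(B_0)\le\kappa L_r^* .
\end{equation}

For $r\le R$, let
\[
\alpha_t=\frac{r(t-1)-r(t)}{r(t-1)-r}
\]
be the fraction of the surplus dimensions that is removed at stage $t$.

\begin{theorem}\label{th:upper}
Assume \eqref{curv} with $\kappa>1$, and let $C_\kappa=e^2\kappa(1+1/\gamma)$. Every admissible run satisfies
\begin{equation}\label{prodbound}
L_r(\cU_T)\le C_\kappa\,L_r^*\prod_{t=1}^T(1+\gamma\alpha_t).
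\end{equation}
If $R>r$, the product is at most $\{(p-r)/(R-r)\}^{\gamma}$.
\end{theorem}

The proof is given in Appendix \ref{app:upper}. Inserting an extra stage always increases the product in \eqref{prodbound}, so the bound is largest for the slowest schedule.

In practice one does not refit to convergence. At stage $t$ one applies, $M\ge1$ times, the update
\begin{equation}\label{iter}
B\leftarrow\text{a best rank-$r(t)$ approximation of }\ B-\kappa^{-1}\cP_{\cU_{t-1}}\nabla F(B),
\end{equation}
and takes for $\cU_t\subset\cU_{t-1}$ a space containing the columns of the result. For a model without intercept, with information matrices of norm at most one and ridge parameter $\eta>0$, this is the update (3.2) of \citet{She13}, with $\kappa=1+1/\eta$.

\begin{proposition}\label{prop:inexact}
Assume \eqref{curv} with $\kappa>1$, and suppose $(\kappa-1)^2\alpha_t<1$ for all $t$. If \eqref{iter} is started from $B_0$, then \eqref{prodbound} holds for every $M\ge1$ with $\alpha_t$ replaced by $\alpha_t/\{1-(\kappa-1)^2\alpha_t\}$. For $r(t)=p-t$ and $R-r\ge2(\kappa-1)^2$, the product is at most $e^\gamma\{(p-r)/(R-r)\}^\gamma$.
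\end{proposition}

This is also proved in Appendix \ref{app:upper}. For nearly Gaussian models, the exponent can be lowered a great deal.

\begin{theorem}\label{th:near}
Assume \eqref{curv} with $1<\kappa\le9/8$, and let $R\ge2r$. Every admissible run satisfies
\[
L_r(\cU_T)\le2^{12}\,(p/R)^{g}\,L_r^*,\qquad g=20\cdot2^{-1/\{8(\kappa-1)\}}.
\]
\end{theorem}

See Appendix \ref{app:near} for the proof. In particular, the price stays bounded as long as $(\kappa-1)\log\log p$ is below a small constant.

\paragraph*{Some related works}
The closest results concern rank constrained convex minimization under conditions like \eqref{curv}. \citet{SGS11} and \citet{KEDN17} analyze forward greedy selection, \citet{JTK14} iterative hard thresholding, and \citet{AS21} local search. These methods approach the best rank-$r$ fit once the rank is inflated by a factor that does not involve $p$. For hard thresholding, rank $O(\kappa^2r)$ suffices. All of them can bring in new directions at every step, which progressive reduction cannot. Theorem \ref{th:lower} shows that no such guarantee holds for it, even with $R=\sqrt p$. Annealed removal of coordinates, as opposed to arbitrary directions, is studied by \citet{BSDG17} and \citet{SSB23}. A combinatorial relative of our question is the reverse greedy algorithm for $k$-medians, whose loss is roughly logarithmic \citep{CKY06}.

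\section{Lower Bounds for Slow Cooling}
\label{sec:lower}
In this section the schedule is $r(t)=p-t$. Put $\gamma_-(\kappa)=(\sqrt\kappa-1)^2$ for $\kappa>4$, and $\gamma_-(\kappa)=\exp\{-C_0/(\kappa-1)\}$ for $1<\kappa\le4$, where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{th:lower}
Let $\kappa>1$ and $0<g<\gamma_-(\kappa)$. There are an integer $r$ and a constant $c>0$ with the following property. For every sufficiently large $p$, there is a model with $p$ predictors in which every run of the optimal rule, and every run of the truncation rule, satisfies
\begin{equation}\label{lower}
L(\cU_{p-R})>c\,(p/R)^g\,L_r^*\qquad\text{whenever }\log^2p\le R\le cp .
\end{equation}
The model can be taken to be either of the following.
\begin{enumerate}
\item[(i)] A Gaussian regression with missing responses that satisfies \eqref{curv}.
\item[(ii)] An unpenalized vector logistic regression with intercepts and fully observed binary responses. Here each $f_k$ satisfies \eqref{curv} on a ball about its minimizer, and the radius can be made an arbitrarily large multiple of $\max_t\|B_t-B_0\|_F$.
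\end{enumerate}
\end{theorem}

The restriction to balls in (ii) is unavoidable, since logistic curvature vanishes at infinity. Note that \eqref{lower} compares the fit on \emph{all} $R$ retained features with the best fit on only $r$ features. Continuing below $R=\log^2p$ can only increase the left side. On the same data, one truncation achieves \eqref{onestep}.

To state \eqref{main} precisely, fix either rule. Let $\gamma^*(\kappa)$ be the infimum of the $g$ for which $L_r(\cU_T)\le C(\kappa,g,r)\,(p/R)^gL_r^*$ holds for all models satisfying \eqref{curv}, all $r$, and all schedules with $R\ge2r$. Since $L_r(\cU)\ge L(\cU)$, Theorems \ref{th:upper}, \ref{th:near} and \ref{th:lower} give \eqref{main}.

\paragraph*{The mechanism}
Suppose the coefficients consist of a strong rank-$r$ signal and a small residual. Removing a direction forces every response to be refitted, each in its own metric. Part of the resulting movement is proportional to the response's loadings on the signal. That part looks like signal, so later stages tilt the feature space to follow it. The rest looks like new residual and makes later removals more expensive. Those removals cause larger movements, and the process feeds on itself.

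We build such a loop from a lower triangular block Toeplitz factor of the inverse information matrix. The predictors are split into blocks, and the $s$th block has dimension proportional to $a^{2s}$. Removing it will cost an amount proportional to $\zeta^{-2s}$. The factor is described by its symbol.

\begin{definition}[Feedback filter]\label{def:filter}
Let $\cH=\R e_0\oplus\cE$ be a real Hilbert space, where $e_0$ and $e_1\in\cE$ are unit vectors. Let $a,\zeta\in(0,1)$. Consider a series $\Phi(z)=\sum_{h\ge0}\Phi_hz^h$ of operators on $\cH$ with $\Phi_0=I$ and $\sum_h\|\Phi_h\|<\infty$, and set
\[
w_h=\cP_\cE\sum_{l<h}\zeta^l\Phi_le_1 .
\]
We call $\Phi$ a \emph{$\kappa$-filter with exponent} $\log\zeta/\log a$ if the following hold.
\begin{enumerate}
\item[(F1)] $\Phi(z)$ is invertible for all complex $|z|\le1$, and $\sup_{|z|\le1}\|\Phi(z)\|\cdot\sup_{|z|\le1}\|\Phi(z)^{-1}\|<\sqrt\kappa$.
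\item[(F2)] There is $K$ with $e_0^T\Phi_h=0$ for all $h>K$. For each $S\ge1$, the operators $\Phi_0,\dots,\Phi_S$ have a common invariant subspace of dimension at most $S+2$ that contains $e_0$ and $e_1$.
\item[(F3)] $w_h\to0$. There are $\delta>0$ and unit vectors $o_h\in\cE$ such that
\[
\min\{\langle o_h,w_h\rangle,\langle o_h,w_{h+1}\rangle\}\ge(1+\delta)(a\zeta)^h\qquad\text{for all }h\ge1 .
\]
\end{enumerate}
\end{definition}

The direction $e_0$ carries the movement that looks like signal, and $\cE$ carries the residual. Condition (F1) gives \eqref{curv}. Condition (F3) keeps later blocks more expensive per dimension than the current one.

\begin{proposition}\label{prop:realize}
If there is a $\kappa$-filter with exponent $g$, then the conclusion of Theorem \ref{th:lower} holds for $\kappa$ and $g$.
\end{proposition}

\begin{proposition}\label{prop:filters}
(i) If $1\le g<(\sqrt\kappa-1)^2$, there is a $\kappa$-filter with exponent $g$. (ii) If $1<\kappa\le4$, there is a $\kappa$-filter with exponent at least $\exp\{-C_0/(\kappa-1)\}$.
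\end{proposition}

The proofs are in Appendices \ref{app:realize} and \ref{app:filters}. Together they prove Theorem \ref{th:lower}, because decreasing $g$ weakens \eqref{lower}.

The filters must turn $e_1$ into $e_0$ while staying well conditioned. For this we use the harmonic polynomial $\sum_{j\le\ell}z^j/j$, whose real part is large while its imaginary part is bounded. The device is classical. It underlies the logarithmic norm of triangular truncation \citep{KP70} and the related sensitivity of Cholesky factors \citep{EM95}.

\section{Conclusion}
Reduction in stages is exact when the responses share one constant information matrix. Any fixed departure from this allows a loss that is polynomial in the compression ratio $p/R$. For $\kappa>4$ the exponent is exactly $(\sqrt\kappa-1)^2$, and no schedule has a worse exponent than the slowest one. A dimension-free guarantee is recovered by using a bounded number of stages, or by methods that let discarded directions return.

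Three matters are left open. We have not found the exact exponent for $1<\kappa\le4$. Our lower bounds concern the two rules with refitting, and for the iteration \eqref{iter} without refitting we have only the upper bound. Finally, the examples are adversarial, with many responses and a strong signal, so they do not conflict with the good behavior reported on real data. The price of slow cooling under random designs is unknown.

\appendix
\section{Proof of Proposition \ref{prop:move}}
\label{app:move}
The case $\kappa=1$ is immediate, so let $\kappa>1$. It suffices to treat one response. Restrict $f_k$ to $\cU$, move its minimizer there to the origin, and subtract the minimum value. Call the resulting function $f$. Let $x$ be the fit in $\cV$ minus the fit in $\cU$, and let $y=\nabla f(x)$. Then $y\perp\cV$.

The function $\phi=f-\|\cdot\|^2/2$ is convex with $(\kappa-1)$-Lipschitz gradient. By \citet[Theorem 2.1.5]{Nes04},
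\[
\phi(x')\ge\phi(x'')+\langle\nabla\phi(x''),x'-x''\rangle+\frac{\|\nabla\phi(x')-\nabla\phi(x'')\|^2}{2(\kappa-1)}
\]
for all $x',x''$. Apply this to $0$ and $x$ in both orders. With $Q=\|x\|^2+\|y-x\|^2/(\kappa-1)$, we get
\[
Q\le2f(x)\le2\langle x,y\rangle-Q .
\]
In particular $Q\le\langle x,y\rangle$. Write $x=d+s$ with $d=\cP_\cV x$. Then $\langle x,y\rangle=\langle s,y\rangle$, and
\begin{align*}
(\kappa-1)Q&=\kappa\|d\|^2+\kappa\|s\|^2+\|y\|^2-2\langle s,y\rangle\\
&\ge\kappa\|d\|^2+2(\sqrt\kappa-1)\langle s,y\rangle
\ \ge\ \kappa\|d\|^2+2(\sqrt\kappa-1)Q .
\end{align*}
Hence $\kappa\|d\|^2\le\gamma Q\le2\gamma f(x)$. Sum over the responses. \qed

\section{Proofs of Theorem \ref{th:upper} and Proposition \ref{prop:inexact}}
\label{app:upper}
Let $B^*$ have rank at most $r$ and satisfy $F(B^*)=L_r^*$. Write $\tn{A}=\sqrt{\kappa/2}\,\|A\|_F$.

\begin{lemma}\label{lem:tail}
Let the columns of $B$ lie in a space $\cU$ of dimension $j$. Let $\cV\subset\cU$ and $1\le q\le\dim\cV-r$. Then
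\[
\frac\kappa2\sum_{i>j-q}\sigma_i^2(B)\le\frac{q}{\dim\cV-r}\,\tn{\cP_\cV(B-B^*)}^2 .
\]
\end{lemma}
\begin{proof}
The vectors of $\cV$ orthogonal to the columns of $B^*$ form a space $\cV_0$ of dimension at least $\dim\cV-r$, and $\cP_{\cV_0}B=\cP_{\cV_0}(B-B^*)$. The left side is the minimum of $\tn{\cP_\cW B}^2$ over $q$-dimensional $\cW\subset\cU$. Bound it by the average over $q$-dimensional $\cW\subset\cV_0$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:upper}.}
Put $c=\sqrt{\kappa L_r^*}$. By \eqref{curv}, $\tn{B_0-B^*}\le c$. Proposition \ref{prop:move} then gives
\begin{equation}\label{ut}
\tn{B_t-\cP_{\cU_t}B^*}\le u_t:=\sqrt{\gamma L_t}+c .
\end{equation}
The matrix $\cP_{\cU_T}B^*$ has rank at most $r$, so
\begin{equation}\label{final}
L_r(\cU_T)\le F(\cP_{\cU_T}B^*)\le L_T+u_T^2\le(1+1/\gamma)\,u_T^2 .
\end{equation}
By \eqref{adm} and Lemma \ref{lem:tail} with $\cV=\cU_{t-1}$,
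\begin{equation}\label{rec}
L_t-L_{t-1}\le\alpha_t\bigl(\sqrt{\gamma L_{t-1}}+c\bigr)^2 .
\end{equation}
If $c=0$, every $L_t$ is zero and we are done. Otherwise define
\[
\varphi(w)=\int_0^w\frac{dx}{(\sqrt x+c)^2}=2\log\frac{\sqrt w+c}{c}-\frac{2\sqrt w}{\sqrt w+c}.
\]
For $x\ge w$ we have $(\sqrt x+c)^2\ge(\sqrt w+c)^2+(x-w)$. So \eqref{rec} yields
\[
\varphi(\gamma L_t)-\varphi(\gamma L_{t-1})\le\log(1+\gamma\alpha_t).
\]
Summing gives $u_T^2\le e^2c^2\prod_t(1+\gamma\alpha_t)$, and \eqref{final} gives \eqref{prodbound}. For the last assertion use $1+\gamma\alpha\le(1-\alpha)^{-\gamma}$ and $\prod_t(1-\alpha_t)=(R-r)/(p-r)$. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:inexact}.}
Let $E_t\ge L_t$ be the value of $F$ at the end of stage $t$, with $E_0=0$. Let $B$ be the iterate at the start of stage $t$. Put $B^+=B-\kappa^{-1}\cP_{\cU_{t-1}}\nabla F(B)$ and $x=\tn{B-B^+}$. By \eqref{curv},
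\[
\tn{B^+-B_{t-1}}\le(1-1/\kappa)\,\tn{B-B_{t-1}}\le(\kappa-1)x .
\]
Also $F(B')\le F(B)-x^2+\tn{B'-B^+}^2$ for every $B'$ with columns in $\cU_{t-1}$. By Lemma \ref{lem:tail} and \eqref{ut}, the first update therefore raises $F$ by at most
\[
-x^2+\alpha_t\{u_{t-1}+(\kappa-1)x\}^2\le\alpha_t'u_{t-1}^2,\qquad \alpha_t'=\frac{\alpha_t}{1-(\kappa-1)^2\alpha_t}.
\]
Later updates in the stage do not raise $F$, since $B'=B$ is then feasible. Thus $E_t$ satisfies \eqref{rec} with $\alpha_t'$ in place of $\alpha_t$, and the preceding proof applies. For the stated schedule, $\sum_t(\alpha_t'-\alpha_t)\le2(\kappa-1)^2\sum_{j>R-r}j^{-2}\le1$. \qed

\section{Proof of Theorem \ref{th:near}}
\label{app:near}
We use the dyadic chaining argument of the Rademacher--Menshov inequality. Let $J=\lfloor1/\{8(\kappa-1)\}\rfloor\ge1$. Since $\gamma\le(\kappa-1)^2/4$, we have $\gamma J^2\le1/256$.

Set $t_0=0$. Let $t_{s+1}$ be the first $t$ with $r(t)\le r(t_s)/2$, or $T$ if there is none, and stop at $t_S=T$. Then $S-1\le\log_2(p/R)$. Put $A_s=B_{t_s}$ and $\ell_s=L_{t_s}$. Let $\cW_s=\cU_{t_s}$ for $s<S$, and $\cW_s=\{0\}$ for $s\ge S$. Let $P_s$ be the projection onto $\cW_s\ominus\cW_{s+2}$. Then
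\begin{equation}\label{overlap}
\sum_{s\ge i}P_s\preceq2\cP_{\cW_i}.
\end{equation}

For $t_s<t\le t_{s+1}$, take $\cV=\cU_{t-1}\ominus\cW_{s+2}$. We claim that
\[
\dim\cV-r\ge\max\{r(t-1)-r(t),\ r(t_s)/8\}.
\]
Indeed, $r(t-1)>r(t_s)/2$. If $s+2<S$, the claim follows from $2r\le r(t_{s+2})\le r(t_{s+1})/2\le r(t_s)/4$. Otherwise $\cV=\cU_{t-1}$, and it follows from $r(t)\ge2r$. By Proposition \ref{prop:move},
\[
\tn{\cP_\cV(B_{t-1}-B^*)}\le\tn{P_s(A_s-B^*)}+\sqrt{\gamma(\ell_{s+1}-\ell_s)} .
\]
Apply \eqref{adm} and Lemma \ref{lem:tail}, and sum over $t_s<t\le t_{s+1}$. This gives
$\ell_{s+1}-\ell_s\le16\tn{P_s(A_s-B^*)}^2+16\gamma(\ell_{s+1}-\ell_s)$, and so
\begin{equation}\label{epoch}
\ell_{s+1}-\ell_s\le32\,\tn{P_s(A_s-B^*)}^2 .
\end{equation}

Now consider a window $s_0\le s<s_1=\min(s_0+2^J,S)$, and let $\Delta=\ell_{s_1}-\ell_{s_0}$. The binary expansion of $s-s_0$ writes $A_s-A_{s_0}$ as a sum of at most $J$ increments $A_{i'}-A_i$ over dyadic intervals, each with $i'\le s$. By \eqref{overlap} and Proposition \ref{prop:move},
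\[
\sum_{s\ge i'}\tn{P_s(A_{i'}-A_i)}^2\le2\gamma(\ell_{i'}-\ell_i).
\]
There are $J$ interval lengths, and intervals of equal length do not overlap. By Cauchy--Schwarz, the sum of $\tn{P_s(A_s-A_{s_0})}^2$ over the window is at most $2\gamma J^2\Delta$. By \eqref{ut} and \eqref{overlap}, the sum of $\tn{P_s(A_{s_0}-B^*)}^2$ is at most $4(\gamma\ell_{s_0}+\kappa L_r^*)$. Hence \eqref{epoch} gives
\[
\Delta\le128\gamma J^2\Delta+256(\gamma\ell_{s_0}+\kappa L_r^*),
\]
so $\Delta\le512(\gamma\ell_{s_0}+\kappa L_r^*)$. Each window therefore multiplies $\ell_s+L_r^*$ by at most $2^{10}$.

At most $1+2^{-J}\log_2(p/R)$ windows cover the run. Thus $L_T+L_r^*\le2^{10}(p/R)^{10\cdot2^{-J}}L_r^*$. Finally, \eqref{final} gives $L_r(\cU_T)\le L_T+u_T^2\le4(L_T+L_r^*)$. \qed

\section{Proof of Proposition \ref{prop:realize}}
\label{app:realize}
We first introduce a limiting model with an infinitely strong signal. We construct the example in that model and then transfer it to GLMs.

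\subsection{The limiting model}
The data are triples $(v_k,\mu_k,\Omega_k)$, $1\le k\le m$. The \emph{loadings} $v_k$ span $\R^r$, each $\mu_k$ lies in $\R^{p-r}$, and each $\Omega_k$ is positive definite. Let $q_k(x)=(x-\mu_k)^T\Omega_k(x-\mu_k)/2$.

A \emph{state} $(\cV,\Gamma)$ consists of a subspace $\cV\subset\R^{p-r}$ and a linear map $\Gamma:\R^r\to\cV^\perp$. Its $k$th fit $x_k$ minimizes $q_k$ on $\Gamma v_k+\cV$, and its loss is $\sum_kq_k(x_k)$. The initial state is $(\R^{p-r},0)$. A \emph{move} $(d,c)$, with $d\in\cV$ a unit vector and $c\in\R^r$, leads to $(\cV\cap d^\perp,\Gamma+dc^T)$. The optimal rule minimizes the new loss. The truncation rule minimizes $\sum_k(d^Tx_k-c^Tv_k)^2$.

\begin{lemma}\label{lem:limit}
For $\nu=1,2,\dots$, let $f_k^\nu$ be convex functions on $\R^r\times\R^{p-r}$ with minimum zero. Suppose that $v_k^\nu\to v_k$ and that, locally uniformly in $(b,x)$,
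\begin{equation}\label{locconv}
f_k^\nu(\nu v_k^\nu+b,x)\to\|b\|^2/2+q_k(x).
\end{equation}
Fix one of the two rules, and for each $\nu$ take a run with $r(t)=p-t$ down to dimension $r$. Along a subsequence, the losses converge to those of a run of the same rule in the limiting model, and the fits minus $(\nu v_k^\nu,0)$ converge. Moreover, $\limsup_\nu L_r^*\le\sum_kq_k(0)$.
\end{lemma}

\begin{proof}
A subspace that projects onto $\R^r$ can be written uniquely as
\[
\cU^\nu=\{(b,\Gamma^\nu b/\nu+x):b\in\R^r,\ x\in\cV^\nu\}
\]
for a state $(\cV^\nu,\Gamma^\nu)$. Say that $\cU^\nu$ converges if these states do. By convexity and \eqref{locconv}, the sublevel sets of the shifted functions are uniformly bounded for large $\nu$. We need three facts.

(a) If $\cU^\nu\to(\cV,\Gamma)$, then the affine spaces $\cU^\nu-(\nu v_k^\nu,0)$ converge to $\R^r\times(\Gamma v_k+\cV)$. So the losses converge, and the shifted fits converge to $(0,x_k)$. Euclidean distances from convergent points to these spaces also converge.

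(b) If the distance from $(\nu v_k^\nu,0)$ to $\cU^\nu$ is bounded for every $k$, then a subsequence of $\cU^\nu$ converges. Indeed, $\cU^\nu$ contains points $(\nu v_k^\nu+b_k^\nu,x_k^\nu)$ with $b_k^\nu$ and $x_k^\nu$ bounded. Since the $v_k$ span $\R^r$, the space $\cU^\nu$ projects onto $\R^r$ for large $\nu$. The vectors $\Gamma^\nu(v_k^\nu+b_k^\nu/\nu)$ have norm at most $\|x_k^\nu\|$, so $\Gamma^\nu$ is bounded.

(c) Let $\cU^\nu\to(\cV,\Gamma)$. The result of any move $(d,c)$ is the limit of the hyperplanes $\cU^\nu\cap\{d^Tx=c^Tb/\nu\}$. Conversely, any limit of hyperplanes of $\cU^\nu$ is the result of a move, because inclusion passes to the limit.

Now use induction on $t$, and suppose $\cU_{t-1}^\nu$ converges. By (a) and (c), the minimum value of the rule's criterion stays bounded. Hence (b) applies to $\cU_t^\nu$. By (a) and (c) again, its limit minimizes the limiting criterion. The last assertion follows by using the space $\R^r\times\{0\}$.
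\end{proof}

\subsection{The construction}
Let $\Phi$ be a $\kappa$-filter with exponent $g$, so that $\zeta=a^g$. Constants below may depend on the filter, but not on $p$. Let $r_0$ be a large integer, to be fixed later, and put $r=(K+1)r_0$.

Choose $S$ with $a^2\log^2p<a^{2S}p\le\log^2p$. Split $\R^{p-r}$ into orthogonal blocks $\cG_1,\dots,\cG_S$ whose dimensions satisfy $|D_s-Da^{2s}|\le1$ for some $D\asymp p$. Then $S=O(\log p)$ and $D_S\asymp\log^2p$. Fix isometries $J_s:\R^{r_0}\to\cG_s$. Let $\cH_S$ be the invariant subspace in (F2).

We first describe a random response. Its loading is $v=(v^{(0)},\dots,v^{(K)})$, where the $v^{(i)}$ are independent uniform unit vectors in $\R^{r_0}$. Given $v$, draw independent isometries $Q_s:\cH_S\to\cG_s$, each uniformly distributed subject to
\[
Q_se_0=J_sv^{(s\bmod(K+1))}.
\]
Define
\[
G=\sum_{j>s}Q_j\Phi_{j-s}Q_s^T,\qquad\Psi=I+G,\qquad\Omega=(\Psi\Psi^T)^{-1},\qquad
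\mu=\sum_{j=1}^SQ_j\,\zeta^{-j}\sum_{l\ge j}\zeta^l\Phi_le_1 .
\]
Since $w_h\to0$, the $\cE$-part of $\sum_{l\ge j}\zeta^l\Phi_le_1$ is $-w_j\in\cH_S$, so $\mu$ is well defined. Also $\|\mu\|\le(1-\zeta)^{-1}\sum_h\|\Phi_h\|$.

On the sum of the ranges of the $Q_s$, the matrix $\Psi$ acts as the $S\times S$ lower triangular block Toeplitz section of $\Phi$, restricted to an invariant subspace. On the complement it is the identity. The section has norm at most $\sup\|\Phi(z)\|$, and its inverse is the section of $\Phi^{-1}$. Both suprema in (F1) are at least one, because $\Phi(0)=I$. So the eigenvalues of $\Omega$ lie in a fixed interval $[\omega_-,\omega_+]$ with
\begin{equation}\label{omega}
\omega_-\le1\le\omega_+<\kappa\,\omega_- .
\end{equation}

To obtain finitely many responses we use the theorem of \citet{SZ84}. It states that, on a path-connected space with a probability measure of full support, the integrals of finitely many continuous integrable functions are simultaneously equal to their averages over some finite set. For $r_0\ge2$ and large $p$, the possible values of $(v,Q_1,\dots,Q_S)$ form a compact connected manifold. Choose $m$ points that reproduce the expectation of every polynomial of degree at most six. These points define the triples $(v_k,\mu_k,\Omega_k)$. The loadings span $\R^r$ because $\E vv^T=I/r_0$, and
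\begin{equation}\label{optbound}
\sum_kq_k(0)=O(m).
\end{equation}

\subsection{The order of removal}
Put $\xi_s=\zeta^{-s}Q_se_1$. We omit the response index.

\begin{lemma}\label{lem:order}
Let $r_0$, and then $p$, be sufficiently large. Under either rule, every state reached has $\cV=\cV_s\oplus\cG_{s+1}\oplus\cdots\oplus\cG_S$ for some $s$ and some $\cV_s\subset\cG_s$. Its fits are
\begin{equation}\label{fits}
x=\mu+\Psi(\xi_1+\cdots+\xi_{s-1}+\Pi\xi_s),
\end{equation}
where $\Pi$ is the projection onto $\cG_s\ominus\cV_s$.
\end{lemma}

\begin{proof}
The initial state has this form. Suppose the current state does, and choose $s$ so that $\cV_s\ne\{0\}$.

\emph{The cost of a move.} We have $\Psi\cV=\cV$ and $q(x)=\|\Psi^{-1}(x-\mu)\|^2/2$. So a feasible point $x$ is the fit exactly when $\Psi^{-1}(x-\mu)\perp\cV$. A move $(d,c)$ raises the loss of a response by $Z^2/(2A)$, where
\[
Z=d^Tx-c^Tv,\qquad A=\|\cP_\cV\Psi^Td\|^2 .
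\]
Thus the optimal rule minimizes the average of $Z^2/A$. The truncation rule does the same with $A$ replaced by $1$. Write $d=d_s+d_>$, where $d_>=\sum_{j>s}d_j$ and $d_j\in\cG_j$. Since $G^Td_s\perp\cV$,
\begin{equation}\label{Aform}
A=1+2d^TG^Td_>+\|\cP_\cV G^Td_>\|^2 .
\end{equation}
By \eqref{fits} and $w_1=e_1$, the component of $x$ in $\cG_s$ is $\tau Q_se_0-\xi_s+\Pi\xi_s$ for a nonrandom scalar $\tau$. Its component in $\cG_j$, for $j=s+h>s$, is $Q_jy_j$, where
\begin{equation}\label{yj}
y_j=\zeta^{-j}\sum_{l>h}\zeta^l\Phi_le_1+\zeta^{-s}\Phi_hQ_s^T\Pi Q_se_1 .
\end{equation}
Consequently
\[
Z=W_1+Z_>+(\text{a linear function of }v),\qquad W_1=-d_s^T\xi_s,\qquad Z_>=\sum_{j>s}d_j^TQ_jy_j .
\]

\emph{Moves within the current block.} If $d_>=0$, then $A=1$. Since $\E[W_1\mid v]=0$, the unique best $c$ cancels the linear function of $v$, and the criterion equals $\E W_1^2$. The point $x+\Psi dd^T\xi_s$ is then feasible and satisfies the orthogonality condition for the new state. So it is the new fit, and it has the form \eqref{fits}.

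Let $\lambda_0$ be the minimum of $\E(d^T\xi_s)^2$ over unit vectors $d\in\cV_s$. Then
\[
\lambda_0\le\lambda:=\zeta^{-2s}/(D_s-1).
\]
It remains to show that every move with $d_>\ne0$ has criterion greater than $\lambda_0$.

\emph{Other moves.} Define
\[
W_2=-\sum_{j>s}\sqrt{\lambda(D_j-1)}\;d_j^TQ_jo_{j-s},\qquad W=W_1+W_2 .
\]
Here we may assume $o_h\in\cH_S$, since projecting onto $\cH_S$ and normalizing preserves (F3) for $h<S$. We use $Z^2/A\ge2ZW-AW^2$. The right side is a polynomial of degree at most six in $(v,Q_1,\dots,Q_S)$, so its average over the responses equals its expectation.

The law of a response is invariant under the following flip: negate $Q_j$ on $\cE$ for all $j>s$, and negate $v^{(i)}$ for all $i\ne s\bmod(K+1)$. This fixes $Q_s$ and $W_1$. It negates $Z_>$ and $Y:=d_s^TG^Td_>$, because by (F2) these involve $Q_je_0$ only for $1\le j-s\le K$. Hence
\[
\E Z_>W_1=0,\qquad\E YW_1^2=0 .
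\]
Also $\E[W\mid v]=0$ and $\E W_1W_2=0$. Therefore $\E ZW=\E W_1^2+\E Z_>W_2$.

Condition on $v$ and $Q_s$, and integrate over the later isometries. This gives
\[
\E Z_>W_2=\sum_{j>s}\sqrt{\frac{\lambda}{D_j-1}}\ \E\Bigl[\langle-y_j,o_{j-s}\rangle\bigl\{\|d_j\|^2-(d_j^TQ_je_0)^2\bigr\}\Bigr].
\]
The factor in braces is nonnegative, depends only on $v$, and has mean at least $(1-1/r_0)\|d_j\|^2$. Changing the sign of $Q_se_1$ alone shows that $\E[Q_s^T\Pi Q_se_1\mid v]=\vartheta e_1$ for some $\vartheta\in[0,1]$. By \eqref{yj} and (F3), with $h=j-s$,
\[
\E[\langle-y_j,o_h\rangle\mid v]=\zeta^{-j}\langle(1-\vartheta)w_{h+1}+\vartheta w_h,\,o_h\rangle\ge(1+\delta)\zeta^{-s}a^h .
\]
Now $a^{2h}(D_s-1)/(D_j-1)\to1$ uniformly as $p\to\infty$. So for large $r_0$ and $p$,
\begin{equation}\label{ZW}
\E ZW\ge\E W_1^2+(1+\delta/2)\lambda\|d_>\|^2 .
\end{equation}

We turn to $\E AW^2$. A uniform unit vector $u\in\R^n$ satisfies $\E(d^Tu)^2=\|d\|^2/n$ and $\E(d^Tu)^4\le3\|d\|^4/n^2$. By conditional independence and symmetry,
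\[
\E W^2\le\E W_1^2+\lambda\|d_>\|^2,\qquad\E W_1^4\le3\lambda^2,\qquad\E W_2^4\le3\lambda^2\|d_>\|^4 .
\]
Let $N^2=\sum_{j>s}\|Q_j^Td_j\|^2\le\|d_>\|^2$. Then $\E N^4\le\|d_>\|^2\,\E N^2\le\epsilon^4\|d_>\|^4$, where
\[
\epsilon^4=\frac1{r_0}+\frac{S+2}{\min_jD_j-1}.
\]
We may assume $\epsilon\le1$. Since $\|G\|$ is bounded by a constant of the filter, \eqref{Aform} gives $|Y|\le CN$ and $|A-1-2Y|\le CN^2$. Using $\E YW_1^2=0$ and H\"older's inequality,
\[
\E(A-1)W^2\le2\,\E\,YW_2(2W_1+W_2)+C\,\E N^2W^2\le C'\epsilon\lambda\|d_>\|^2 ,
\]
where $C'$ does not depend on $r_0$ or $p$. Take $r_0$ and $p$ so large that $C'\epsilon\le\delta/2$. With \eqref{ZW}, the criterion of either rule is then at least
\[
\E W_1^2+(1+\delta/2)\lambda\|d_>\|^2\ \ge\ \lambda_0\|d_s\|^2+(1+\delta/2)\lambda\|d_>\|^2\ >\ \lambda_0 .\qedhere
\]
\end{proof}

Consider the state with $r+\dim\cV=R$, where $\log^2p\le R\le cp$. Let $s$ be the number of blocks that have been removed completely. For small $c$ and large $p$, we have $1\le s\le S-1$. Either $s=S-1$ or $D_{s+2}<R$, and in both cases $a^{2s}=O(R/p)$. By \eqref{fits}, the loss is at least
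\begin{equation}\label{lossbound}
\frac m2\,\zeta^{-2s}=\frac m2\,(a^{-2s})^g\ge c'm\,(p/R)^g .
\end{equation}

Suppose we have models that satisfy \eqref{locconv}. By Lemma \ref{lem:limit}, \eqref{optbound} and \eqref{lossbound}, inequality \eqref{lower} holds with a small $c$ for all runs once $\nu$ is large. Otherwise a sequence of violating runs would contradict the lemma. By the same argument, $\max_t\|B_t-B_0\|_F$ is bounded uniformly over runs and large $\nu$.

\subsection{Realization by GLMs}
Choose vectors $z_{k1},\dots,z_{kp}\in\R^p$ with $\sum_jz_{kj}z_{kj}^T=\operatorname{diag}(I_r,\Omega_k)$. By \eqref{omega}, Hessians sufficiently close to these matrices satisfy \eqref{curv} after a common scalar rescaling of the predictors. Such a rescaling changes neither rule.

\emph{Gaussian model.} Use no intercept. Observe response $k$ only on the rows $z_{kj}^T$, with values $z_{kj}^T(\nu v_k,\mu_k)$. Then \eqref{locconv} holds with equality.

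\emph{Logistic model.} All the $v_k$ lie on one sphere. For large $\nu$, choose $v_k^\nu\to v_k$ on that sphere with pairwise distances at least $4\nu^{-1/2}$. Put $\beta_k^\nu=(\nu v_k^\nu,\mu_k)$, and let $\mathcal B_k$ be the ball of radius $\sqrt\nu$ about $\beta_k^\nu$. For $(b,x)\in\mathcal B_k$ and $l\ne k$,
\begin{equation}\label{separate}
\langle v_l^\nu-v_k^\nu,b\rangle\le-\frac\nu2\|v_l^\nu-v_k^\nu\|^2+\sqrt\nu\,\|v_l^\nu-v_k^\nu\|\le-4 .
\end{equation}

The design has one cluster for each response. Cluster $k$ consists of $n_0$ copies of each of the rows
\[
\varrho\,(v_k^\nu,0)\pm\sigma z_{kj},\qquad1\le j\le p,\qquad\sigma=\sqrt{2/n_0}.
\]
Let $n_{kj}$ be an integer nearest to $n_0/\{1+\exp(-\sigma z_{kj}^T\beta_k^\nu)\}$. Response $k$ equals one on $n_{kj}$ copies of the row with the plus sign and on $n_0-n_{kj}$ copies of the row with the minus sign. It equals zero on all other rows.

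For $\beta=(b,x)$, write the intercept of response $k$ as $\alpha-\varrho\langle v_k^\nu,b\rangle$. With $\chi(u)=\log\{2\cosh(u/2)\}$, cluster $k$ contributes
\[
\sum_j\Bigl[n_0\chi(\alpha+\sigma z_{kj}^T\beta)+n_0\chi(\alpha-\sigma z_{kj}^T\beta)-(2n_{kj}-n_0)\,\sigma z_{kj}^T\beta\Bigr]
\]
to the negative log-likelihood of response $k$. This is even in $\alpha$ with positive second derivative, so it is minimized at $\alpha=0$. As $n_0\to\infty$, the Hessian of the profiled function tends to $\operatorname{diag}(I_r,\Omega_k)$ uniformly on $\mathcal B_k$, and its gradient at $\beta_k^\nu$ is $O(\sigma)$.

Fix a large $n_0$ and let $\varrho\to\infty$. By \eqref{separate}, the contribution of the other clusters tends to zero together with its first two derivatives, uniformly for $\beta\in\mathcal B_k$ and $|\alpha|\le1$. By convexity in $\alpha$ and the implicit function theorem, the full profiled function converges in $C^2(\mathcal B_k)$ to that of cluster $k$.

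So for each $\nu$ we can choose $n_0$, and then $\varrho$, such that $f_k^\nu$ is within $1/\nu$ of the required quadratic in $C^2(\mathcal B_k)$. This gives \eqref{locconv}. It also gives \eqref{curv} on balls about the minimizers whose radii tend to infinity. \qed

\section{Proof of Proposition \ref{prop:filters}}
\label{app:filters}
Let $H_\ell=\sum_{j\le\ell}1/j$ and $\Lambda(z)=H_\ell^{-1}\sum_{j=1}^\ell z^j/j$, so that $\Lambda(0)=0$ and $\Lambda(1)=1$. For a power series $\phi$, let $[\phi]_h$ be the sum of its coefficients of degree at most $h$. Then
\[
w_{h+1}=[\cP_\cE\Phi(\zeta z)e_1]_h .
\]
Let $\Rot(\theta)$ be the rotation of the plane of $e_0,e_1$ with $\Rot(\theta)e_1=\cos\theta\,e_1+\sin\theta\,e_0$, extended by the identity on the complement.

\begin{lemma}\label{lem:harm}
(i) For $|z|\le1$, the value $\Lambda(z)$ lies within $5/H_\ell$ of $[0,1]$.
(ii) Let $\lambda_h=[\Lambda]_h\in[0,1]$. For a fixed polynomial $P$, we have $[P(\Lambda)]_h=P(\lambda_h)+O(1/H_\ell)$ uniformly in $h$.
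\end{lemma}

\begin{proof}
(i) Let $z=e^{i\omega}$ with $0<|\omega|\le\pi$, and let $j_0=\min(\ell,\lfloor1/|\omega|\rfloor)$. Then $\sum_{j\le j_0}|z^j-1|/j\le1$. Summation by parts gives $|\sum_{j_0<j\le\ell}z^j/j|\le\pi$. This proves the claim on the circle. The $5/H_\ell$-neighborhood of $[0,1]$ is convex, so the Poisson formula extends the claim to the disc.

(ii) The coefficients of $\Lambda$ form a probability distribution. So $[\Lambda^k]_h$ is the probability that $k$ independent draws sum to at most $h$, which lies between $\lambda_{\lfloor h/k\rfloor}^k$ and $\lambda_h^k$. Finally, $\lambda_h-\lambda_{\lfloor h/k\rfloor}\le(1+\log k)/H_\ell$.
\end{proof}

\noindent\textit{Proof of part (i).}
Fix $\sigma$ with $1+\sqrt g<\sigma<\sqrt\kappa$. Let $\zeta=a^g\le a$, where $a$ will be chosen last, close to one. Take unit vectors $u_0=e_1,u_1,u_2,\dots$ in a Hilbert space $\cE$ with $\langle u_i,u_j\rangle=(\zeta/a)^{|i-j|}$, and define
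\[
\psi(z)=(1-z/\zeta)\sum_{h\ge0}a^hu_hz^h .
\]
Then $[\psi(\zeta z)]_h=(a\zeta)^hu_h$. For $|z|=1$,
\[
\|\psi(z)\|^2=\frac{|1-\zeta z|^2}{\zeta^2}\cdot\frac1{1-a^2}\sum_{j\in\mathbb Z}\zeta^{|j|}z^j=\frac{\zeta^{-2}-1}{1-a^2},
\]
which tends to $g$ as $a\to1$. By the maximum principle, $\|\psi(z)\|\le\sigma-1$ on the closed disc when $a$ is close to one.

Next we define a path of operators. For $0\le\lambda\le1/2$, let $\alpha(\lambda)$ increase linearly from $1$ to $\sqrt\sigma$, with $\theta(\lambda)=0$. For $1/2\le\lambda\le1$, let $\theta(\lambda)$ increase linearly from $0$ to $\pi/2$, with $\alpha(\lambda)=\sqrt\sigma$. For $y$ in the complexification of $\cE$, put
\[
M(\lambda,y)=\Bigl(\alpha I+\frac{\alpha^2-1}{\sigma-1}\,ye_0^T\Bigr)\Rot(\theta).
\]
Suppose $\|y\|\le\sigma-1$. The first factor has two singular values with product $\alpha^2$ and difference at most $\alpha^2-1$, and acts as $\alpha I$ elsewhere. Hence $\|M\|\le\sigma$ and $\|M^{-1}\|\le1$. Moreover $M(0,y)=I$, and
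\[
\cP_\cE M(\lambda,y)e_1=P_1(\lambda)e_1+P_2(\lambda)y,\qquad
P_1=\alpha\cos\theta,\quad P_2=\frac{\alpha^2-1}{\sigma-1}\sin\theta .
\]
These functions satisfy
\begin{equation}\label{P12}
P_1+P_2\ge1\ \text{ on }[0,1],\qquad P_1(1)=0,\qquad P_2(1)=1 .
\end{equation}
Let $\tilde M$, $\tilde P_1$, $\tilde P_2$ be the Bernstein polynomials of $M$, $P_1$, $P_2$ in $\lambda$, of a common degree. They keep the endpoint values and satisfy \eqref{P12}. As the degree grows, they converge uniformly for $\lambda\in[0,1]$ and $\|y\|\le\sigma-1$. Define
\[
\Phi(z)=(1+\varepsilon z/\zeta)\,\tilde M\bigl(\Lambda(z/\zeta),\psi(z)\bigr).
\]
The parameters are chosen in this order: $\varepsilon$ small, the Bernstein degree large, $\ell$ large, and $a$ close to one. Clearly $\Phi_0=I$, and the coefficients are summable.

By Lemma \ref{lem:harm}(i), for $|z|\le1$ the operator $\tilde M(\Lambda(z/\zeta),\psi(z))$ is uniformly as close as we wish to some $M(\lambda,\psi(z))$ with $\lambda\in[0,1]$. Since $\sigma<\sqrt\kappa$, (F1) follows.

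The row $e_0^T\Phi(z)$ does not involve $\psi$, so it is a polynomial. The span of $e_0,u_0,\dots,u_S$ is invariant under $\Phi_0,\dots,\Phi_S$. This is (F2).

For (F3), let $\phi_i(z)=(1+\varepsilon z)\tilde P_i(\Lambda(z))$. These polynomials do not depend on $a$. Let $K'$ bound their degrees, and let $c_l$ be the coefficients of $\phi_2$. Then
\[
w_{h+1}=[\phi_1]_h\,e_1+\sum_{l\le\min(h,K')}c_l\,(a\zeta)^{h-l}u_{h-l}.
\]
By \eqref{P12}, $[\phi_1]_h=0$ for $h\ge K'$, so $w_h\to0$. As $a\to1$, we have $\|u_i-u_j\|\to0$ uniformly for $|i-j|\le K'$. Hence, uniformly in $h$,
\[
w_{h+1}=(a\zeta)^h\bigl\{[\phi_1+\phi_2]_h\,u_h+o(1)\bigr\}.
\]
By Lemma \ref{lem:harm}(ii) and \eqref{P12},
\[
[\phi_1+\phi_2]_h\ge(1+\varepsilon)\{1-O(1/H_\ell)\}\ge1+\varepsilon/2\qquad\text{for all }h\ge1 .
\]
Take $o_1=e_1$ and $o_h=u_h$ for $h\ge2$. Since $w_1=e_1$, (F3) holds with $\delta=\min\{\varepsilon/3,\ (a\zeta)^{-1}-1\}$. \qed

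\medskip
\noindent\textit{Proof of part (ii).}
Let $\cH=\R^3$ with orthonormal basis $e_0,e_1,e_2$. For $\ell\ge2$, put
\[
\varepsilon=1/H_\ell,\qquad\zeta=e^{-1/\ell},\qquad a=\varepsilon/2 .
\]
On the closed disc, $|\Lambda(z/\zeta)-\Lambda(z)|\le\varepsilon\sum_{j\le\ell}(e^{j/\ell}-1)/j\le2\varepsilon$. So $\theta(z)=\frac\pi2\Lambda(z/\zeta)$ has imaginary part $O(\varepsilon)$, by Lemma \ref{lem:harm}(i). The matrix $\Rot(\theta(z))$ is normal with eigenvalues $1$ and $e^{\pm i\theta(z)}$, so its singular values are $1+O(\varepsilon)$.

Let $\Phi^0$ be the Taylor polynomial of degree $K\ge2$ of the entire function $\Rot(\theta(z))$, with its last coefficient changed so that $\Phi^0(\zeta)=\Rot(\pi/2)$. For large $K$, it is within $\varepsilon$ of $\Rot(\theta(z))$ on the disc. Define
\[
\Phi(z)=\Phi^0(z)+\varepsilon\,\frac{z(1-z/\zeta)}{1-z/2}\,e_2e_1^T .
\]
Then $\Phi_0=I$ and (F2) holds. The singular values of $\Phi(z)$ on the disc are $1+O(\varepsilon)$, with an absolute constant. So (F1) holds for $\ell=\lceil\exp\{C/(\kappa-1)\}\rceil$ with $C$ a large absolute constant.

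Since $\Phi(\zeta)e_1=e_0$, we have $w_h\to0$. Since $\cos\theta(z)=1+O(z^2)$, we have $\langle e_1,w_1\rangle=\langle e_1,w_2\rangle=1\ge2a\zeta$. For $h\ge1$,
\[
\langle e_2,w_{h+1}\rangle=2\varepsilon(\zeta/2)^h\ge2(a\zeta)^h .
\]
Thus (F3) holds with $\delta=1$, $o_1=e_1$, and $o_h=e_2$ for $h\ge2$. The exponent is $1/\{\ell\log(2H_\ell)\}$, which is at least $\exp\{-C_0/(\kappa-1)\}$ for a suitable $C_0$. \qed

\end{document}
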